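# A-POSTERIORI VERIFICATION OF EXISTENCE AND OPTIMALITY FOR CONTROL PROBLEMS WITH A DISTRIBUTED LEADING COEFFICIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the tracking problem for $-\operatorname{div}(u\nabla y)=g$, where the control is the scalar function $u$, with box constraints and an $L^2$ penalty only. The direct method does not apply to this problem. We construct a test for a numerical solution, consisting of a pointwise matrix inequality, a finite matrix inequality and a scalar inequality. If the test is passed, a local minimizer exists within an explicit distance of the numerical solution. This minimizer lies in a Sobolev-type space of Hölder continuous functions, has quadratic growth in $L^2$, and satisfies the strong second-order condition. Conversely, every local minimizer with these three properties is verified by all approximations that are uniformly close enough and bounded in such a space. These minimizers persist under perturbations of the data. On boxes and convex polygons, finite elements approximate them with order $h$, with a two-sided a-posteriori bound. We assume bounded data, and the domain is a $C^{1,1}$ domain or a box in dimension $d\ge2$, or a convex polygon. The scalar inequality contains constants of linear elliptic theory, which we do not evaluate.

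**Key words.** control in the coefficients, existence of solutions, sufficient optimality conditions, a-posteriori error estimates

**AMS subject classifications.** 49J20, 49K20, 49M25, 65N15

## 1. Introduction

The subject of this article is the following problem: Minimize
$$J(y,u)=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\kappa2\|u\|_{L^2(\Omega)}^2\tag{P}$$
subject to
$$-\operatorname{div}(u\nabla y)=g\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\tag{1.1}$$
and
$$u\in U_{ad}=\{u\in L^\infty(\Omega):\ u_a\le u\le u_b\}.$$
Suppose that a numerical method returns a control $u_h$. We want to prove from the computed data that (P) has a local solution close to $u_h$. Akindeinde and Wachsmuth [1] gave such a method for finitely many control parameters. One of their model problems is (1.1) with $u$ constant on each of finitely many fixed subdomains. Here we admit all of $U_{ad}$.

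This raises three difficulties. First, existence is obtained in [1] by minimizing over a compact ball. For (P) the control-to-state map is not weakly continuous, and closely related problems have no solution [5, 15]. Second, the Hessian is not a compact perturbation of $\kappa I$, so the perturbation cannot be approximated in norm by matrices. Third, derivatives do not decide local optimality in $L^2$. A control can satisfy the sufficient condition of [1] on every partition of $\Omega$ without being locally optimal for (P), see Example 2 in Section 4.3.

Let us review earlier work on verification. Mittelmann [14] checked second-order conditions for discretized problems. Rösch and Wachsmuth [19] verified them for distributed control of semilinear equations, by an argument that does not extend to (1.1), as explained in [1]. A recent counterpart for ordinary differential equations is [23].

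For distributed leading coefficients, compactness is usually restored by a stronger penalty. Aßmann and Rösch [3] prove sufficient conditions with an $H^s$ penalty, $s>0$. Jin and Zhou [11] analyze finite elements with an $H^1$ penalty, and Alalabi, Bociu and Manns [2] use total variation. Alternatively, one admits matrix-valued coefficients [6, 16]. Unrelaxed solutions are known for certain energy functionals [5, 8]. For unrelaxed tracking problems there is the maximum principle of Raitums and Wachsmuth, see [22], and there are second-order necessary conditions [13]. We know of no a-posteriori existence theorem for (P), and of no convergence rate of finite elements towards its local solutions.

Our main result is Theorem 3.8. Under Assumption 1 below, it says that a test made of three inequalities (T1)–(T3) verifies exactly the *stable* solutions of Definition 1.2. When the test is passed, existence, regularity and the second-order condition are all conclusions, and nothing is assumed about an unknown solution. Persistence of stable solutions follows in Corollary 3.9, and error estimates in Theorems 4.1 and 4.2.

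The proof has two parts. In Section 2 we test the state equation with a weighted multiple of the state increment. This is a variable-weight form of the translation method [20]. The weight $|\nabla p|/|\nabla y|$ is familiar from relaxed optimality conditions [16], and similar multipliers give dual bounds in photonics [12]. The remaining compact terms are treated with finitely many modes and complementary fields, in the spirit of enclosure methods [17]. In Section 3 we show that $\nabla y\cdot\nabla p$ satisfies a *scalar* equation in divergence form, which (T1) makes uniformly elliptic. De Giorgi's theory then supplies the missing compactness in every dimension. Brezis and Evans [4] used a related reduction for the Bellman equation with two operators.

Two limitations should be stated. Inequality (T3) contains the constants of Proposition 1.1. They depend only on the domain and on known bounds, but we do not compute their values. Moreover, we prove that suitable auxiliary data for the test exist, but we give no algorithm for choosing them and report no numerical experiments.

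### 1.1. The framework

**Assumption 1.** *The set $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded $C^{1,1}$ domain, a rectangular box, or a convex polygon. Furthermore, $g,y_d\in L^\infty(\Omega)$, and $\kappa>0$ and $0<u_a<u_b$ are constants.*

This assumption is in force throughout. Let $\|\cdot\|$ be the $L^2(\Omega)$ norm, $Y=H_0^1(\Omega)$ and $\|z\|_Y=\|\nabla z\|$. Let $C_P$ satisfy $\|z\|\le C_P\|z\|_Y$. We write $y_u$ for the solution of (1.1), and $p_u\in Y$ for the solution of $-\operatorname{div}(u\nabla p)=y_u-y_d$. The reduced functional $f(u)=J(y_u,u)$ has the derivatives
$$f'(u)=\kappa u-\nabla y_u\cdot\nabla p_u,\qquad f''(u)[v,v]=\kappa\|v\|^2+\|z\|^2-2\int v\,\nabla p_u\cdot\nabla z,$$
where $z\in Y$ solves
$$\int(u\nabla z+v\nabla y_u)\cdot\nabla\varphi=0\qquad\forall\varphi\in Y.\tag{1.2}$$
If $\nabla y_u$ and $\nabla p_u$ are bounded, then $f''(u)$ is a bounded form on $L^2(\Omega)$.

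For $\alpha\in(0,1)$ let $M_\alpha=L^{2/(1-\alpha)}(\Omega)$ if $d=2$. If $d\ge3$, let $M_\alpha$ be the Morrey space with norm $\sup_{x,r}r^{1-\alpha-d/2}\|\cdot\|_{L^2(\Omega\cap B_r(x))}$. We rescale the norms so that $\|1\|_{M_\alpha}=1$, and set
$$X_\alpha=\{s\in H^1(\Omega):|\nabla s|\in M_\alpha\},\qquad W_\alpha=\{\varphi\in Y\cap H^2(\Omega):|D^2\varphi|\in M_\alpha\}.$$
These spaces grow as $\alpha$ decreases. Every $W^{1,q}(\Omega)$ with $q>d$ is contained in some $X_\alpha$. The index $\alpha$ will often be dropped.

**Proposition 1.1.** *Let $0<a_-\le a_+$. For all sufficiently small $\alpha>0$ there are constants $C_E,C_D,C_N$, depending only on $\Omega,\alpha,a_\pm$, with the following properties.*

1. *Scalar or vector-valued functions $s\in X$ satisfy $|s(x)-s(x')|\le C_E\|\nabla s\|_M|x-x'|^\alpha$.*
2. *If $\varphi\in Y$ and $\Delta\varphi\in M$, then $\|D^2\varphi\|_M\le C_D\|\Delta\varphi\|_M$.*
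3. *Let $A$ be measurable and symmetric with $a_-I\le A\le a_+I$, and let $F\in M^d$. If $s\in H^1(\Omega)$ satisfies $\int(A\nabla s-F)\cdot\nabla\varphi=0$ for all $\varphi\in H^1(\Omega)$, then $\|\nabla s\|_M\le C_N\|F\|_M$.*

*Proof.* These are known results. The first is Morrey's theorem. For $d=2$, the second is in [9] and the third in [10]. For $d\ge3$, the second is in [7], and the third is the Morrey space form of the De Giorgi–Nash theorem [21, Chapter 2]. On boxes, both reduce to interior estimates by odd and even reflection, respectively. ∎

Thus $X$ is a Banach algebra, and the embeddings $X\subset C(\bar\Omega)$ and $W\subset C^1(\bar\Omega)$ are compact. A bound on $\|\nabla s\|_M$ is preserved under uniform limits. For $u\in X$ with $\min u>0$, the operator $\varphi\mapsto u\Delta\varphi+\nabla u\cdot\nabla\varphi$ from $W$ to $M$ is an injective compact perturbation of an isomorphism, hence an isomorphism. Therefore $y_u,p_u\in W$ depend smoothly on such $u$.

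**Definition 1.2.** A control $\bar u\in U_{ad}$ is a *stable solution* of (P) if

- **(S1)** $\bar u\in X_\alpha$ for some $\alpha>0$;
- **(S2)** for some $c_0>0$, $f(u)\ge f(\bar u)+c_0\|u-\bar u\|^2$ for all $u\in U_{ad}$ in an $L^2$ neighborhood of $\bar u$;
- **(S3)** $f''(\bar u)[v,v]>0$ for all $v\in L^2(\Omega)\setminus\{0\}$ that vanish where $f'(\bar u)\neq0$.

Condition (S3) is the strong second-order condition. Under strict complementarity almost everywhere, it follows from (S1) and (S2) by density.

Let $P$ be the projection of $\mathbb R$ onto $[u_a,u_b]$. A local solution with state $\bar y$ and adjoint state $\bar p$ satisfies
$$\bar u=P(\bar s),\qquad \kappa\bar s=\nabla\bar y\cdot\nabla\bar p.\tag{1.3}$$

### 1.2. Approximate solutions

A *triple* $\mathbf t=(s,y,p)$ consists of $s\in L^\infty(\Omega)$ and functions $y,p\in Y$ with bounded gradients. We associate with it the fields
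$$u=P(s),\qquad\mu=\kappa(P(s)-s),\qquad\xi=\nabla y,\qquad\eta=\nabla p,$$
and the norm $|\mathbf t|_\infty=\max(\|s\|_\infty,\|\xi\|_\infty,\|\eta\|_\infty)$. Observe that
$$\mu\,(w-u)=|\mu|\,|w-u|\qquad\forall w\in[u_a,u_b].\tag{1.4}$$
For the exact triple $\bar{\mathbf t}=(\bar s,\bar y,\bar p)$ we have $\bar\mu=f'(\bar u)$. The Lagrangian and the residuals of $(u,y,p)$ are
$$\mathcal L(u,y,p)=J(y,u)+\int(gp-u\nabla y\cdot\nabla p),$$
$$R_y(\varphi)=\int(g\varphi-u\nabla y\cdot\nabla\varphi),\qquad R_p(\varphi)=\int\big((y-y_d)\varphi-u\nabla p\cdot\nabla\varphi\big).$$

**Assumption 2.** *A triple $\mathbf t_h=(s_h,y_h,p_h)$ is given, together with bounds*
$$\|R_y\|_{Y^*}\le r_y,\qquad\|R_p\|_{Y^*}\le r_p,\qquad\|\kappa s_h-\xi_h\cdot\eta_h\|\le r_u$$
*for its residuals, and a number $B\ge\max(u_b,\ \|\xi_h\|_\infty+1,\ \|\eta_h\|_\infty+1)$.*

Such bounds can be computed as in [1, Section 4.1]. No residual estimate in a maximum norm will be needed.

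**Notational convention.** Integrals are taken over $\Omega$. Fields carry the index or bar of their triple. For a family $\psi_1,\dots,\psi_n$ and $c\in\mathbb R^n$ we write $\psi_c=\sum_ic_i\psi_i$.

## 2. Verification of growth

Cover $\Omega$ by $n$ non-overlapping cubes of side $H$. Let $e_1,\dots,e_n$ be their characteristic functions, normalized in $L^2(\mathbb R^d)$. For $z\in Y$ put $c(z)=(\int ze_i)_{i=1}^n$. Extension by zero and Poincaré's inequality on the cubes give
$$\|z-e_{c(z)}\|^2\le\|z\|^2-|c(z)|^2\le(H/\pi)^2\|z\|_Y^2.\tag{2.1}$$

The *auxiliary data* of the test are this covering, numbers $\gamma>0$ and $\theta\in(0,1]$, a weight $\lambda\in W^{1,\infty}(\Omega)$, functions $\psi_i\in Y$ with bounded gradients, fields $\sigma_i\in L^\infty(\Omega)^d$, and a matrix $\Theta\in\mathbb R^{n\times n}$. They are subject to
$$\theta\|\lambda\|_\infty\le\gamma,\qquad BH\|\nabla\lambda\|_\infty\le\gamma,\qquad\operatorname{div}\sigma_i=\sum_j\Theta_{ij}e_j\ \text{ in }\Omega.\tag{2.2}$$
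For fields $(u,\mu,\xi,\eta)$ and $w\in[u_a,u_b]$ define the matrix field
$$Q(w)=\begin{pmatrix}\dfrac\kappa2+\dfrac{|\mu|}{\max(\theta,|w-u|)}&\frac12(\lambda\xi-\eta)^T\\[2mm]\frac12(\lambda\xi-\eta)&\lambda wI\end{pmatrix}.$$
Let $Q_h$ be the matrix field of $\mathbf t_h$, and put
$$\tilde Q=Q_h(u_h)-5\gamma I,\qquad\beta_i=e_i\nabla\lambda+\nabla\psi_i,\qquad b_i=(\xi_h\cdot\beta_i,\ u_h\beta_i+\sigma_i).$$

**Assumption 3.** *There are auxiliary data such that*
$$Q_h(w)\ge6\gamma I\quad\text{a.e. in }\Omega,\text{ for all }w\in[u_a,u_b],\tag{T1}$$
$$\mathsf L:=\Big(\tfrac12(\delta_{ij}+\Theta_{ij}+\Theta_{ji})-\tfrac14\int b_i\cdot\tilde Q^{-1}b_j\Big)_{i,j=1}^n\ \text{ is positive semidefinite.}\tag{T2}$$

Condition (T1) excludes descent by fine structures of any amplitude, while (T2) controls the coarse modes. Choose $N$ with $\|\beta_c\|_\infty,\|b_c\|_\infty\le N|c|$ for all $c\in\mathbb R^n$, and set
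$$R=\frac{\gamma\theta}{2N},\qquad\delta_0=\min\Big\{\frac\theta2,\ \gamma\Big(\frac\kappa\theta+\frac{\|\mu_h\|_\infty}{\theta^2}+\|\lambda\|_\infty+1+2NC_P|\Omega|^{1/2}\Big)^{-1}\Big\},$$
with $R=\infty$ if $N=0$. We call measurable fields $(u,\mu,\xi,\eta)$ *close to* $\mathbf t_h$ if $u\in U_{ad}$ and
$$\|u-u_h\|_\infty,\quad\kappa^{-1}\|\mu-\mu_h\|_\infty,\quad\|\xi-\xi_h\|_\infty,\quad\|\eta-\eta_h\|_\infty\ \le\ \delta_0.$$
This holds for the fields of any triple with $|\mathbf t-\mathbf t_h|_\infty\le\delta_0$. Assumptions 2 and 3 are in force until the end of Section 3.3.

**Lemma 2.1.** *Let $(u,\mu,\xi,\eta)$ be close to $\mathbf t_h$. Then $Q\ge5\gamma I$. Let further $w\in U_{ad}$, $v\in L^2(\Omega)$ and $z\in Y$ satisfy $|w-u|\le|v|$ and $\|z\|\le R$. With $\zeta=(v,\nabla z)$ and $\tau=w\nabla z+v\xi$ we have*
$$\int\Big(\zeta\cdot Q(w)\zeta+\tau\cdot(z\nabla\lambda+\nabla\psi_{c(z)})+\tfrac12z^2\Big)\ge\gamma\|\zeta\|^2.\tag{2.3}$$

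*Proof.* The spectral norm of $Q-Q_h$ is at most
$$\delta_0\big(\kappa/\theta+\|\mu_h\|_\infty/\theta^2+\|\lambda\|_\infty+1\big)\le\gamma,$$
which gives the first claim.

Let $c=c(z)$ and write $z\nabla\lambda+\nabla\psi_c=(z-e_c)\nabla\lambda+\beta_c$. Since $|\tau|\le\sqrt2B|\zeta|$, the first summand contributes at least $-\gamma\|\zeta\|^2$ to (2.3), by (2.1) and (2.2). For the second we use
$$\tau\cdot\beta_c=b_c\cdot\zeta-\sigma_c\cdot\nabla z+(w-u)\nabla z\cdot\beta_c+\big((u-u_h)\nabla z+v(\xi-\xi_h)\big)\cdot\beta_c.$$
Here $-\int\sigma_c\cdot\nabla z=c\cdot\Theta c$. The integral of the last term has modulus at most $2\delta_0NC_P|\Omega|^{1/2}\|\zeta\|^2$. By the definition of $\delta_0$, dropping this term and replacing $Q$ by $Q_h$ cost at most $\gamma\|\zeta\|^2$ together. The left side of (2.3) is therefore at least
$$\int\mathcal I+c\cdot\Theta c+\tfrac12|c|^2-2\gamma\|\zeta\|^2,\qquad\mathcal I:=\zeta\cdot Q_h(w)\zeta+b_c\cdot\zeta+(w-u)\nabla z\cdot\beta_c.$$
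In view of (T2), it remains to prove the pointwise bound
$$\mathcal I\ge3\gamma|\zeta|^2-\tfrac14b_c\cdot\tilde Q^{-1}b_c.$$
From $|c|\le R$ we get $|\beta_c|,|b_c|\le\gamma\theta/2$. Since $|w-u|\le|v|$, the third term of $\mathcal I$ is at least $-\gamma|\zeta|^2$.

Where $|w-u_h|\le\theta$, (2.2) gives $Q_h(w)\ge Q_h(u_h)-\gamma I$. Hence $\mathcal I\ge3\gamma|\zeta|^2+\zeta\cdot\tilde Q\zeta+b_c\cdot\zeta$, and we complete the square.

Where $|w-u_h|>\theta$, we have $|\zeta|\ge|w-u|\ge\theta/2$. Hence $|b_c\cdot\zeta|\le\gamma|\zeta|^2$, and (T1) gives $\mathcal I\ge4\gamma|\zeta|^2$. ∎

Define the linear operator $K:Y\to Y$ by
$$Kz=\lambda z+\psi_{c(z)}.$$
Its norm is at most $C_K=\|\lambda\|_\infty+H\|\nabla\lambda\|_\infty+NC_P|\Omega|^{1/2}$. The integrand in (2.3) equals
$$\frac{|\mu|v^2}{\max(\theta,|w-u|)}+\frac\kappa2v^2-v\,\eta\cdot\nabla z+\frac12z^2+\tau\cdot\nabla Kz.\tag{2.4}$$

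**Corollary 2.2.** *If $(u,\mu,\nabla y_u,\nabla p_u)$ is close to $\mathbf t_h$, then $f''(u)[v,v]\ge2\gamma\|v\|^2$ for all $v\in L^2(\Omega)$ with $\mu v=0$.*

*Proof.* Take $w=u$ and $z$ from (1.2). By scaling we may assume $\|z\|\le R$. Since $\int\tau\cdot\nabla Kz=0$, the integral of (2.4) is $\frac12f''(u)[v,v]$. ∎

Next, let $u,w\in U_{ad}$ and $y,p,z\in Y$ be arbitrary, and put $v=w-u$. Expanding the Lagrangian gives
$$\mathcal L(w,y+z,p)-\mathcal L(u,y,p)=R_p(z)+\int\Big((\kappa u-\nabla y\cdot\nabla p)v+\tfrac\kappa2v^2-v\nabla p\cdot\nabla z+\tfrac12z^2\Big),\tag{2.5}$$
$$\mathcal L(w,y+z,p-Kz)-\mathcal L(w,y+z,p)=-R_y(Kz)+\int(w\nabla z+v\nabla y)\cdot\nabla Kz,\tag{2.6}$$
where $R_y,R_p$ are the residuals of $(u,y,p)$.

**Theorem 2.3.** *Let $\mathbf t=(s,y,p)$ satisfy $|\mathbf t-\mathbf t_h|_\infty\le\delta_0$, and put*
$$r=\|\kappa s-\xi\cdot\eta\|+\|R_p\|_{Y^*}+C_K\|R_y\|_{Y^*}.$$
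*For all $w\in U_{ad}$ and $z\in Y$ with $\|z\|\le R$, the field $\zeta=(w-u,\nabla z)$ satisfies*
$$\mathcal L(w,y+z,p-Kz)\ge\mathcal L(u,y,p)+\gamma\|\zeta\|^2-r\|\zeta\|.$$

*Proof.* Add (2.5) and (2.6), and write $\kappa u-\xi\cdot\eta=\mu+(\kappa s-\xi\cdot\eta)$. By (1.4), $\mu v\ge|\mu|v^2/\max(\theta,|v|)$. The claim follows from (2.4) and Lemma 2.1. ∎

If $y+z=y_w$, the left side is $f(w)$. Taking $\mathbf t=\mathbf t_h$, we obtain the guaranteed bound
$$f(w)\ge\mathcal L(u_h,y_h,p_h)-r^2/(4\gamma)\qquad\text{whenever }\|y_w-y_h\|\le R.$$
It involves none of the constants of Proposition 1.1. However, it does not show that a minimum is attained.

## 3. Verification of existence

### 3.1. Constants and the third inequality

Apply Proposition 1.1 with $a_-=\min(\kappa,\gamma)$ and $a_+=\kappa+2B^2/u_a$, and fix an admissible $\alpha$. Suppose that $s_h\in X$ and $\|\nabla s_h\|_M\le\Lambda_0$. Define
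$$G=\max\big(\|g\|_\infty,\ \|y_d\|_\infty+B\operatorname{diam}\Omega\big),\qquad\Gamma(\Lambda)=C_D(G+B\Lambda)/u_a,$$
$$\Lambda_1=\Lambda_0+G+2C_N\Big(\frac{2GB}{u_a}+4\sqrt d\,B\,\Gamma(\Lambda_0)+\kappa\Lambda_0\Big),\qquad\delta=\min\Big(\frac{\delta_0}2,\ \frac{u_a}{8\sqrt d\,C_NC_DB}\Big).$$
With $C_S=(2+C_P^2/u_a)/u_a$, the error bounds will be
$$\epsilon=r_u+BC_S(r_y+r_p),\qquad\epsilon_Y=C_S\Big(r_y+r_p+\frac{B\epsilon}{2\gamma}\Big),\qquad\epsilon_s=\frac{2\epsilon+B\epsilon_Y}\kappa.$$
Let $V(\ell)=\inf_{x\in\Omega}|\Omega\cap B_\ell(x)|$. Let $\omega_h(\ell)$ be the essential supremum of $|\varphi_h(x)-\varphi_h(x')|$ over $|x-x'|\le\ell$ and $\varphi_h\in\{s_h,\xi_h,\eta_h\}$.

**Assumption 4.** *We have $s_h\in X$, and for some $\ell>0$*
$$\omega_h(\ell)+C_E\max\big(\Lambda_1,\Gamma(\Lambda_1)\big)\ell^\alpha+V(\ell)^{-1/2}\max(\epsilon_Y,\epsilon_s)<\delta.\tag{T3}$$

Three elementary estimates explain these constants. For $u\in U_{ad}$, the equations for $y_u-y_h$ and $p_u-p_h$ give
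$$u_a\|y_u-y_h\|_Y\le r_y+B\|u-u_h\|,\qquad u_a\|p_u-p_h\|_Y\le r_p+B\|u-u_h\|+C_P^2\|y_u-y_h\|_Y.$$
Hence
$$\|y_u-y_h\|_Y+\|p_u-p_h\|_Y\le C_S\big(r_y+r_p+B\|u-u_h\|\big).\tag{3.1}$$
If in addition $\|\nabla u\|_M\le\Lambda$ and $|\nabla y_u|,|\nabla p_u|\le\vartheta B$ with $\vartheta\ge1$, then Proposition 1.1(2) gives
$$\|D^2y_u\|_M,\ \|D^2p_u\|_M\le\vartheta\,\Gamma(\Lambda).\tag{3.2}$$
Finally, let $\varphi$ have components in $X$ and let $\varphi_h\in\{s_h,\xi_h,\eta_h\}$. Averaging over $\Omega\cap B_\ell(x)$ shows that
$$\|\varphi-\varphi_h\|_\infty\le\omega_h(\ell)+C_E\|\nabla\varphi\|_M\,\ell^\alpha+V(\ell)^{-1/2}\|\varphi-\varphi_h\|.\tag{3.3}$$

### 3.2. A scalar equation for $\nabla y\cdot\nabla p$

For square integrable vector fields, we write $F_1\equiv F_2$ if $\int(F_1-F_2)\cdot\nabla\varphi=0$ for all $\varphi\in H^1(\Omega)$. Put $S\varphi=D^2\varphi-(\Delta\varphi)I$. The spectral norm of $S\varphi$ is at most $\sqrt d\,|D^2\varphi|$, where $|\cdot|$ is the Frobenius norm.

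**Lemma 3.1.** *For $\varphi,\chi\in W$ we have $(S\varphi)\nabla\chi\equiv(S\chi)\nabla\varphi$ and*
$$\nabla(\nabla\varphi\cdot\nabla\chi)\equiv\Delta\varphi\,\nabla\chi+\Delta\chi\,\nabla\varphi+2(S\varphi)\nabla\chi.$$

*Proof.* Both gradients are normal to $\partial\Omega$ at almost every boundary point. Thus the skew-symmetric field $a_{ij}=\partial_i\varphi\,\partial_j\chi-\partial_i\chi\,\partial_j\varphi$ has entries in $H_0^1(\Omega)$. Approximation by smooth, compactly supported, skew-symmetric fields shows $(\sum_j\partial_ja_{ij})_i\equiv0$. This vector equals $(S\varphi)\nabla\chi-(S\chi)\nabla\varphi$. The second claim follows from the product rule. ∎

We solve (1.3) by continuation for a smoothed normal map, cf. [18]. Choose smooth functions $P_k:\mathbb R\to[u_a,u_b]$ with $|P_k-P|\le1/k$, $0\le P_k'\le1$, and $P_k'=0$ outside $[u_a,u_b]$. We always take $k\ge1/\delta$. In this subsection and the next, we associate with $s\in X$
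$$u=P_k(s),\quad\mu=\kappa(P(s)-s),\quad y=y_u,\quad p=p_u,\quad\xi=\nabla y,\quad\eta=\nabla p,$$
$$\Phi_k(s)=\kappa s-\xi\cdot\eta,\qquad\varrho(s)=|(s,y,p)-\mathbf t_h|_\infty.$$
The map $\Phi_k:X\to X$ is continuously differentiable. If $\varrho(s)\le\delta$, then $(u,\mu,\xi,\eta)$ is close to $\mathbf t_h$. Note also that $\mu P_k'(s)=0$.

**Lemma 3.2.** *Let $\varrho(s)\le\delta$, and let $m$ be measurable with $0\le m\le P_k'(s)$. Then*
$$A=\kappa I+\frac mu(\xi\otimes\eta+\eta\otimes\xi)$$
*satisfies $a_-I\le A\le a_+I$.*

*Proof.* The upper bound is clear, and so is the lower bound where $m=0$. Where $m>0$ we have $\mu=0$. For a unit vector $\nu$ take $\zeta=(1,-(\xi\cdot\nu)\nu/u)$. The terms containing $\lambda$ cancel, and Lemma 2.1 gives
$$5\gamma\le\zeta\cdot Q(u)\zeta=\frac\kappa2+\frac{(\xi\cdot\nu)(\eta\cdot\nu)}u.$$
Hence $\nu\cdot A\nu\ge(1-m)\kappa+10m\gamma\ge a_-$. ∎

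The next lemma provides compactness. Its bound does not depend on $k$.

**Lemma 3.3.** *Let $\varrho(s_h)\le\delta$, $\varrho(s)\le\delta$ and $\Phi_k(s)=(1-t)\Phi_k(s_h)$ for some $t\in[0,1]$. Then $\|\nabla s\|_M\le\Lambda_1$.*

*Proof.* Let $p^h$ be the adjoint state of $P_k(s_h)$, and let $m=P_k'(s)$. By Lemma 3.1,
$$\nabla(\xi\cdot\eta)\equiv\eta\,\Delta y+\xi\,\Delta p+2(Sy)(\eta-\nabla p^h)+2(Sp^h)\xi.$$
The state and adjoint equations read
$$-u\Delta y=g+m\,\xi\cdot\nabla s,\qquad-u\Delta p=y-y_d+m\,\eta\cdot\nabla s.$$
Insert these formulas into the gradient of $\kappa s=\xi\cdot\eta+(1-t)\Phi_k(s_h)$. This yields the scalar equation $A\nabla s\equiv F$, where
$$F=-\frac{g\eta+(y-y_d)\xi}u+2(Sy)(\eta-\nabla p^h)+2(Sp^h)\xi+(1-t)\nabla\Phi_k(s_h).$$
Put $\Lambda=\|\nabla s\|_M$. We have $|\eta-\nabla p^h|\le2\delta$, and (3.2) gives $\|\nabla\Phi_k(s_h)\|_M\le\kappa\Lambda_0+2B\Gamma(\Lambda_0)$. By Lemma 3.2, Proposition 1.1(3) and (3.2),
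$$\Lambda\le C_N\Big(\frac{2GB}{u_a}+4\sqrt d\,B\,\Gamma(\Lambda_0)+\kappa\Lambda_0\Big)+4\sqrt d\,C_N\delta\,\Gamma(\Lambda).$$
By the choice of $\delta$ and since $B\ge1$, the last term is at most $(G+\Lambda)/2$. The claim follows. ∎

**Lemma 3.4.** *If $\varrho(s)\le\delta$, then $\Phi_k'(s)$ is an isomorphism of $X$, and*
$$2\gamma\|P_k'(s)\dot s\|\le\|\Phi_k'(s)\dot s\|\qquad\forall\dot s\in X.\tag{3.4}$$

*Proof.* For $t\in[0,1]$ and $\dot s\in X$ put $m=tP_k'(s)$ and $v=m\dot s$. Let $z,q\in W$ solve
$$-\operatorname{div}(u\nabla z+v\xi)=0,\qquad-\operatorname{div}(u\nabla q+v\eta)=z,$$
and define $\Psi_t\dot s=\kappa\dot s-\eta\cdot\nabla z-\xi\cdot\nabla q$. The family $\Psi_t$ is affine in $t$, with $\Psi_0=\kappa I$ and $\Psi_1=\Phi_k'(s)$.

Testing the two equations with $q$ and $z$ gives $\int v\xi\cdot\nabla q=\int v\eta\cdot\nabla z-\|z\|^2$. Since $v\dot s\ge v^2$ and $\mu v=0$, Corollary 2.2 implies
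$$\int v\,\Psi_t\dot s\ge f''(u)[v,v]\ge2\gamma\|v\|^2.$$
This proves (3.4). It also shows that $\Psi_t$ is injective, because $v=0$ implies $\Psi_t\dot s=\kappa\dot s$.

Next, we have
$$-u\Delta z=m\,\xi\cdot\nabla\dot s+\dot s\operatorname{div}(m\xi)+\nabla u\cdot\nabla z,$$
$$-u\Delta q=m\,\eta\cdot\nabla\dot s+\dot s\operatorname{div}(m\eta)+\nabla u\cdot\nabla q+z.$$
Apply Lemma 3.1 to the pairs $(p,z)$ and $(y,q)$. It yields $A\nabla\dot s\equiv\nabla\Psi_t\dot s+F$, where $F$ is a combination of $\dot s,z,\nabla z,\nabla q$ with coefficients in $M$. By Lemma 3.2 and Proposition 1.1(3),
$$\|\dot s\|_X\le C\big(\|\Psi_t\dot s\|_X+\|\dot s\|_\infty+\|\nabla z\|_\infty+\|\nabla q\|_\infty\big),$$
where $C$ may depend on $k$ and $s$. The last three terms are compact seminorms on $X$. Being injective, each $\Psi_t$ is therefore bounded below, and by continuity this holds uniformly for $t\in[0,1]$. The method of continuity shows that $\Psi_1$ is onto. ∎

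### 3.3. Existence of a stable solution

**Theorem 3.5.** *Under Assumptions 1–4, problem (P) has a stable solution $\bar u$ with*
$$|\bar{\mathbf t}-\mathbf t_h|_\infty\le\delta,\qquad\|\bar u-u_h\|\le\frac\epsilon{2\gamma},\qquad\|\bar y-y_h\|_Y+\|\bar p-p_h\|_Y\le\epsilon_Y.$$
*It satisfies $f''(\bar u)[v,v]\ge2\gamma\|v\|^2$ for the directions in (S3), and*
$$f(w)\ge f(\bar u)+\gamma\big(\|w-\bar u\|^2+\|y_w-\bar y\|_Y^2\big)\quad\text{for all }w\in U_{ad}\text{ with }\|y_w-\bar y\|\le R.\tag{3.5}$$

*Proof.* Let $k$ be so large that (T3) remains true after adding the terms $O(1/k)$ below. These terms are uniform in $s$ and $t$.

*Step 1: $\varrho(s_h)<\delta$.* Suppose that $\varrho(s_h)=\vartheta\delta$ with $\vartheta\ge1$. The state and adjoint gradients of $P_k(s_h)$ are then bounded by $\vartheta B$, so (3.2) applies with $\Lambda=\Lambda_0$. By (3.1), their $L^2$ distances from $\xi_h$ and $\eta_h$ are at most $\epsilon_Y+O(1/k)$. Now (3.3) and (T3) give $\varrho(s_h)<\vartheta\delta$, a contradiction. Using (3.1) again, we conclude that $\|\Phi_k(s_h)\|\le\epsilon+O(1/k)$.

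*Step 2: a strict bound along the path.* Let $\Sigma$ be the set of pairs $(t,s)\in[0,1]\times X$ with
$$\Phi_k(s)=(1-t)\Phi_k(s_h),\qquad\varrho(s)\le\delta,\qquad\|P_k(s)-P_k(s_h)\|\le\frac t{2\gamma}\|\Phi_k(s_h)\|.$$
It contains $(0,s_h)$. On $\Sigma$ we have, by (3.1),
$$\|u-u_h\|\le\frac\epsilon{2\gamma}+O(1/k),\qquad\|\xi-\xi_h\|+\|\eta-\eta_h\|\le\epsilon_Y+O(1/k).\tag{3.6}$$
The identity $\kappa(s-s_h)=(1-t)\Phi_k(s_h)+\xi\cdot\eta-\kappa s_h$ then gives $\|s-s_h\|\le\epsilon_s+O(1/k)$. Lemma 3.3 and (3.2) yield
$$\|\nabla s\|_M\le\Lambda_1,\qquad\|D^2y\|_M,\ \|D^2p\|_M\le\Gamma(\Lambda_1).\tag{3.7}$$
By (3.3) and (T3), the strict inequality $\varrho(s)<\delta$ holds on $\Sigma$.

*Step 3: continuation.* By (3.7), every sequence in $\Sigma$ has a subsequence along which $t$ converges and $s,\xi,\eta$ converge uniformly. The limit belongs to $\Sigma$. Hence $\Sigma$ contains a pair with maximal $t$.

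Suppose that $t<1$. By Lemma 3.4 and the implicit function theorem, the equation defining $\Sigma$ has a $C^1$ curve of solutions through this pair. By Step 2, $\varrho\le\delta$ near the pair. By (3.4), the $L^2$ norm of $\frac{d}{dt}P_k(s(t))$ is at most $\|\Phi_k(s_h)\|/(2\gamma)$ there. So the curve stays in $\Sigma$ for slightly larger $t$, a contradiction. Thus $(1,s_k)\in\Sigma$ for some $s_k$.

*Step 4: the limit $k\to\infty$.* By (3.7), a subsequence of $s_k$ converges uniformly to some $\bar s\in X$, and the states and adjoint states converge in $C^1(\bar\Omega)$. The limit solves (1.3), and $\bar u=P(\bar s)\in X$. The error bounds follow from $\varrho(s_k)\le\delta$ and (3.6).

Theorem 2.3 applies to $\bar{\mathbf t}$ with $r=0$ and gives (3.5). This implies (S2), because $\|y_w-\bar y\|\le C_PB\|w-\bar u\|/u_a$. Corollary 2.2 gives the bound on $f''(\bar u)$. ∎

### 3.4. Construction of auxiliary data

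We turn to the converse. The following lemma is a quantitative form of the maximum principle in [22]. We include a short proof for continuous gradients.

**Lemma 3.6.** *Let $\bar u$ satisfy (S1), and (S2) with some $c_0\ge0$. Then at every point of $\Omega$, and for all $w\in[u_a,u_b]$ different from the value of $\bar u$ there,*
$$\frac{|\bar\mu|}{|w-\bar u|}+\frac\kappa2-\frac{|\bar\xi||\bar\eta|-\bar\xi\cdot\bar\eta}{2w}\ge c_0.\tag{3.8}$$

*Proof.* Fix $x_0\in\Omega$ and a unit vector $\nu$. For small $r$ consider the slab
$$E=\{x\in B_r(x_0):|(x-x_0)\cdot\nu|<r^2\},\qquad|E|\simeq r^{d+1}.$$
Let $u=w$ on $E$ and $u=\bar u$ elsewhere, and put $z=y_u-\bar y$.

Let $\chi$ be a cutoff function equal to $1$ on $B_r(x_0)$ and to $0$ outside $B_{r+r^{3/2}}(x_0)$, with $|\nabla\chi|\le r^{-3/2}$. Define
$$\varphi(x)=\chi(x)\max\big(-r^2,\min(r^2,(x-x_0)\cdot\nu)\big).$$
Then $\|\nabla\varphi-1_E\nu\|^2=O(r^{d+3/2})=o(|E|)$ and $\|\varphi\|^2=o(|E|)$.

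Write $v_0=w-\bar u(x_0)$ and $\bar\xi(x_0)=\xi_\nu\nu+\xi'$ with $\xi'\perp\nu$. Put $\tilde z=-(v_0\xi_\nu/w)\varphi$. Up to errors $o(|E|^{1/2})$ in $L^2$, both $u\nabla\tilde z+(u-\bar u)\bar\xi$ and the divergence-free field
$$v_0\big((\nu\cdot\nabla\varphi)\xi'-(\xi'\cdot\nabla\varphi)\nu\big)$$
equal $v_01_E\xi'$. Since $u\nabla z+(u-\bar u)\bar\xi$ is divergence-free, it follows that $\|z-\tilde z\|_Y=o(|E|^{1/2})$. Now (2.5) and (1.4) give
$$\frac{f(u)-f(\bar u)}{|E|}\to|\bar\mu||v_0|+\frac\kappa2v_0^2+\frac{v_0^2}w(\bar\xi\cdot\nu)(\bar\eta\cdot\nu),$$
with all fields evaluated at $x_0$. By (S2), the limit is at least $c_0v_0^2$. For $d\ge2$, the minimum of $(\bar\xi\cdot\nu)(\bar\eta\cdot\nu)$ over unit vectors is $\frac12(\bar\xi\cdot\bar\eta-|\bar\xi||\bar\eta|)$. ∎

**Lemma 3.7.** *Let $\bar u$ be a stable solution, and let Assumption 2 hold with $\mathbf t_h=\bar{\mathbf t}$. Then there are auxiliary data with $\lambda\in C^\infty(\bar\Omega)$ and $\psi_i\in C_c^\infty(\Omega)$ for which $Q_h\ge8\gamma I$ and $\mathsf L$ is positive definite.*

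*Proof.* We omit the bars on $\mu,\xi,\eta$.

*Step 1: the weight.* Put $k_\lambda=|\lambda\xi-\eta|^2/(4\lambda)$. The choice $\lambda=(|\eta|+\varepsilon)/(|\xi|+\varepsilon)$ gives
$$k_\lambda\le\tfrac12(|\xi||\eta|-\xi\cdot\eta)+\tfrac\varepsilon4(|\xi|+|\eta|).$$
Take $\varepsilon$ small and approximate $\lambda$ uniformly by a smooth positive function. The Schur complement of $Q_h(w)$ is
$$\frac{|\mu|}{\max(\theta,|w-\bar u|)}+\frac\kappa2-\frac{k_\lambda}w.$$
By (3.8), we can arrange that it is at least $c_0/2$ whenever $|w-\bar u|\ge\theta$. If $|w-\bar u|<\theta\le(u_b-u_a)/2$, compare with an admissible $w'$ such that $|w'-\bar u|=\theta$. The two values differ by at most $2\theta\|k_\lambda\|_\infty/u_a^2$. Hence $Q_h\ge\gamma_1I$ for some $\gamma_1>0$ and some $\theta=\theta_1\le1$. This remains true for smaller $\theta$, since $Q_h$ does not decrease when $\theta$ does.

*Step 2: coercivity.* Let $Z\subset L^2(\Omega)^{1+d}$ be the closed subspace of all $\zeta=(v,\nabla z)$ satisfying (1.2) at $\bar u$. Write $\tau=\bar u\nabla z+v\xi$. Since $\int\tau\cdot\nabla(\lambda z)=0$, we have on $Z$
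$$q_\theta(\zeta):=\int\Big(\zeta\cdot Q_h(\bar u)\zeta+z\,\tau\cdot\nabla\lambda+\tfrac12z^2\Big)=\tfrac12f''(\bar u)[v,v]+\frac1\theta\int|\mu|v^2.$$
For $\theta\le\theta_1$, the first term of $q_\theta$ is convex and the other two are weakly sequentially continuous.

We claim that $q_\theta\ge\gamma_2\|\cdot\|^2$ on $Z$ for some $\gamma_2>0$ and all small $\theta$. Otherwise there are $\zeta_j\rightharpoonup\zeta$ with $\|\zeta_j\|=1$ and $q_{1/j}(\zeta_j)\le1/j$. By monotonicity and lower semicontinuity, $q_\theta(\zeta)\le0$ for every $\theta\le\theta_1$. Hence $\mu v=0$ and $f''(\bar u)[v,v]\le0$, so $\zeta=0$ by (S3). But then $\liminf q_{\theta_1}(\zeta_j)\ge\gamma_1$, a contradiction.

Put $\gamma=\min(\gamma_1,\gamma_2)/8$. Choose $\theta$ and $H$ so small that this coercivity, the inequalities in (2.2), and $H^2\le\gamma$ hold. On $Z\times\mathbb R^n$ consider
$$\mathcal P(\zeta,c)=\int\big(\zeta\cdot\tilde Q\zeta+e_c\,\tau\cdot\nabla\lambda\big)+\tfrac12|c|^2+\rho\,|c(z)-c|^2.$$
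By (2.1) and (2.2),
$$\mathcal P(\zeta,c(z))\ge q_\theta(\zeta)-7\gamma\|\zeta\|^2\ge\gamma\|\zeta\|^2.$$
By Young's inequality, $\mathcal P$ is coercive if $\rho$ is large. Fix such a $\rho$.

*Step 3: the multipliers.* Let $\zeta_c=(v_c,\nabla z_c)$ minimize $\mathcal P(\cdot,c)$ on $Z$, and put $\pi_c=2\rho(c(z_c)-c)$. Both depend linearly on $c$. Integrating in $x_1$, we find a bounded field $\sigma_c^0$, linear in $c$, with $\operatorname{div}\sigma_c^0=-e_{\pi_c}$. The optimality condition for $\zeta_c$ says that
$$(F_0,F):=-2\tilde Q\zeta_c-\big(e_c\,\xi\cdot\nabla\lambda,\ \bar ue_c\nabla\lambda+\sigma_c^0\big)$$
is orthogonal to $Z$. Decompose $F=\bar u\nabla\psi_c+\sigma_c^1$ with $\psi_c\in Y$ and $\operatorname{div}\sigma_c^1=0$. By (1.2), orthogonality to $Z$ means that $F_0=\xi\cdot\nabla\psi_c$.

Set $\sigma_c=\sigma_c^0+\sigma_c^1$ and define $\Theta$ by $\Theta^Tc=-\pi_c$. Then the divergence condition in (2.2) holds and $b_c=-2\tilde Q\zeta_c$. Therefore
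$$c\cdot\mathsf Lc=\tfrac12|c|^2-\pi_c\cdot c-\int\zeta_c\cdot\tilde Q\zeta_c.$$
Adding the optimality condition tested with $\zeta_c$, we obtain
$$c\cdot\mathsf Lc=\mathcal P(\zeta_c,c)+\rho\,|c(z_c)-c|^2>0\qquad\text{for }c\ne0.$$

*Step 4: bounded multipliers.* The matrix $\mathsf L$ depends continuously on $\psi_i\in Y$ and $\sigma_i\in L^2(\Omega)^d$. So we may replace $\psi_i$ by nearby test functions, and $\sigma_i^1$ by nearby bounded divergence-free fields, provided the latter are dense.

To see this density, let $F\in L^2(\Omega)^d$ be divergence-free and orthogonal to all bounded divergence-free fields. These fields form the annihilator of the closed subspace $\nabla W_0^{1,1}(\Omega)$ of $L^1(\Omega)^d$. Thus $F=\nabla\varphi$ with $\varphi\in W_0^{1,1}(\Omega)$. As $\Omega$ is Lipschitz, $\varphi\in Y$, and hence $F=0$. ∎

### 3.5. Main result

We say that $\mathbf t_h$ *passes the test* if Assumptions 2–4 hold.

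**Theorem 3.8.** *Let Assumption 1 be satisfied.*

*(a) If $\mathbf t_h$ passes the test, then (P) has a stable solution $\bar u$ with*
$$\|\bar u-u_h\|\le\frac1{2\gamma}\big(r_u+BC_S(r_y+r_p)\big).$$
*It satisfies (3.5), so it is the unique minimizer among all admissible controls whose states lie within $L^2$ distance $R$ of $\bar y$.*

*(b) For every stable solution $\bar u$ there are auxiliary data with the following property. Let $\mathbf t_h$ be triples such that, as $h\to0$, we have $|\mathbf t_h-\bar{\mathbf t}|_\infty\to0$ and $s_h$ is bounded in some $X_\alpha$. Their residuals then tend to zero; let the bounds $r_u,r_y,r_p$ do so as well. Then $\mathbf t_h$ passes the test for all small $h$, and the solution obtained in (a) is $\bar u$.*

*Proof.* Part (a) is contained in Theorem 3.5.

For (b), fix $B=\max(u_b,\|\bar\xi\|_\infty+2,\|\bar\eta\|_\infty+2)$ and take the data of Lemma 3.7. Both $Q_h$ and $\mathsf L$ depend continuously on $\mathbf t_h$ in the norm $|\cdot|_\infty$. Hence (T1) and (T2) hold for small $h$.

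Fix a sufficiently small $\alpha$. The constants $N$ and $\Lambda_0$, and with them $R$ and $\Lambda_1$, can be chosen independently of $h$. Moreover, $\delta\ge\delta_*$ for some $\delta_*>0$. If $\bar\omega$ is the modulus of continuity of $\bar s,\bar\xi,\bar\eta$, then $\omega_h\le\bar\omega+2|\mathbf t_h-\bar{\mathbf t}|_\infty$. Choose $\ell$ with
$$\bar\omega(\ell)+C_E\max\big(\Lambda_1,\Gamma(\Lambda_1)\big)\ell^\alpha<\delta_*/2.$$
Then (T3) holds for small $h$.

Let $\tilde u$ be the solution given by (a). For small $h$, the triples of $\tilde u$ and $\bar u$ are both within $\delta_0$ of $\mathbf t_h$, and their states are within $R$ of each other. Applying Theorem 2.3 at each of them and adding gives $2\gamma\|\tilde u-\bar u\|^2\le0$. ∎

**Corollary 3.9.** *Let $\bar u$ be a stable solution for the data $(g,y_d)$, and let $\mathcal B\subset L^\infty(\Omega)^2$ be bounded. There are $C,\varepsilon>0$ with the following property. If $(g',y_d')\in\mathcal B$ and*
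$$r:=\|g'-g\|_{Y^*}+\|y_d'-y_d\|_{Y^*}\le\varepsilon,$$
*then the perturbed problem has a stable solution $u'$ with $\|u'-\bar u\|\le Cr$. In particular, the data admitting a stable solution form an open subset of $L^\infty(\Omega)^2$.*

*Proof.* Apply the test for the perturbed problem to $\bar{\mathbf t}$. Conditions (T1) and (T2) do not involve $g$ or $y_d$, so they hold by Lemma 3.7. We may take $r_u=0$ and $r_y+r_p=r$. Since $G$ is bounded on $\mathcal B$, (T3) follows as above. ∎

## 4. Application to finite element approximations

### 4.1. A two-sided error estimator

Once one triple has passed the test, the error of other approximations can be estimated without any pointwise information about them.

Let $\mathbf t_h$ pass the test, and let $(\hat u,\hat y,\hat p)\in U_{ad}\times Y\times Y$ have residuals $\hat R_y,\hat R_p$. Let $\xi$ and $\eta$ be the pointwise projections of $\nabla\hat y$ and $\nabla\hat p$ onto the closed balls of radius $\delta_0$ about $\xi_h$ and $\eta_h$. Let $s$ be the projection of $\xi\cdot\eta/\kappa$ onto $[s_h-\delta_0,s_h+\delta_0]$. Define
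$$\mathcal E=\|\hat R_y\|_{Y^*}+\|\hat R_p\|_{Y^*}+\|\nabla\hat y-\xi\|+\|\nabla\hat p-\eta\|+\|\kappa s-\xi\cdot\eta\|+\|\hat u-P(s)\|.$$

**Theorem 4.1.** *If $\|\hat y-y_h\|+C_P\epsilon_Y\le R$, then the solution of Theorem 3.5 satisfies*
$$C^{-1}\mathcal E\le\|\hat u-\bar u\|+\|\hat y-\bar y\|_Y+\|\hat p-\bar p\|_Y\le C\mathcal E,$$
*where $C$ depends only on $\gamma,\kappa,u_a,B,C_P,C_K$.*

*Proof.* The projections are nonexpansive and fix $\bar\xi,\bar\eta,\bar s$. Hence $\|\xi-\bar\xi\|$, $\|\eta-\bar\eta\|$ and $\|s-\bar s\|$ are bounded by a multiple of the error. Subtracting the exact optimality system gives the lower bound.

For the upper bound put $u=P(s)$, $v=\bar u-u$, $z=\bar y-\hat y$ and $\zeta=(v,\nabla z)$. Then $\|z\|\le R$. The residuals $R_y,R_p$ of $(u,\hat y,\hat p)$ have norms at most $C\mathcal E$, because
$$|(\hat u-u)\nabla\hat y|\le B|\hat u-u|+B|\nabla\hat y-\xi|,$$
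and likewise for $\hat p$.

Add (2.5) and (2.6) at $(u,\hat y,\hat p)$ with $w=\bar u$. Since $|v|\le B$, replacing $\nabla\hat y,\nabla\hat p$ by $\xi,\eta$ in the integrals changes them by at most $C\mathcal E(\|\zeta\|+\mathcal E)$. Lemma 2.1 does not require $\xi$ and $\eta$ to be gradients. As in Theorem 2.3, we obtain
$$f(\bar u)\ge\mathcal L(u,\hat y,\hat p)+\gamma\|\zeta\|^2-C\mathcal E(\|\zeta\|+\mathcal E).$$
Theorem 2.3 at $\bar{\mathbf t}$ gives $\mathcal L(u,\hat y,\bar p+Kz)\ge f(\bar u)+\gamma\|\zeta\|^2$. Adding the two inequalities yields
$$2\gamma\|\zeta\|^2\le R_y(\bar p-\hat p+Kz)+C\mathcal E(\|\zeta\|+\mathcal E).$$
Finally,
$$\int u\nabla(\bar p-\hat p)\cdot\nabla\varphi=R_p(\varphi)+\int(z\varphi-v\,\bar\eta\cdot\nabla\varphi)\qquad\forall\varphi\in Y,$$
so $\|\bar p-\hat p\|_Y\le C(\mathcal E+\|\zeta\|)$. Hence $\|\zeta\|\le C\mathcal E$, and the claim follows. ∎

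### 4.2. Discretization and convergence

Let $\Omega$ be a box or a convex polygon, with a shape-regular family of simplicial meshes of size $h$. We use piecewise constant controls in $U_{ad}$, and the space $Y_h\subset Y$ of continuous piecewise linear functions for the state. Let $f_h$ be the discrete reduced functional.

A discrete solution $(\hat u_h,\hat y_h,\hat p_h)$ is turned into a triple by smoothing. Take a quasi-uniform mesh of size $h'\simeq h^{1/(d+2)}$. Let $I$ be its Clément operator, based on local $L^2$ projections onto affine functions, and let $I_0$ be the variant with zero boundary values. Put
$$\mathbf t_h=\big(\kappa^{-1}I(\nabla\hat y_h\cdot\nabla\hat p_h),\ I_0\hat y_h,\ I_0\hat p_h\big).\tag{4.1}$$

**Theorem 4.2.** *In this setting, let $\bar u$ be a stable solution. For small $h$ the discrete problem has a local solution with*
$$\|\hat u_h-\bar u\|+\|\hat y_h-\bar y\|_Y+\|\hat p_h-\bar p\|_Y\le Ch,\qquad|f_h(\hat u_h)-f(\bar u)|\le Ch^2.$$
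*For small $h$, the triple (4.1) passes the test with auxiliary data independent of $h$, and Theorem 4.1 applies to the discrete solution with $\mathcal E\le Ch$.*

*Proof.* Take the auxiliary data from the proof of Theorem 3.8(b). For a discrete control $w$ with discrete state $\bar y+z$, put $v=w-\bar u$, $\zeta=(v,\nabla z)$ and $\tau=w\nabla z+v\bar\xi$. Then $\tau$ is orthogonal to $\nabla Y_h$, and
$$\mathcal L(w,\bar y+z,\varphi)=f_h(w)-\int\tau\cdot\nabla\varphi\qquad\forall\varphi\in Y.\tag{4.2}$$
The functions $\bar y,\bar p,\psi_i$ belong to $H^2(\Omega)$, so their distance from $Y_h$ in $Y$ is $O(h)$. For $z_h\in Y_h$, the distance of $\lambda z_h$ from $Y_h$ is at most $Ch\|z_h\|_Y$, since $\lambda$ is smooth and $D^2z_h=0$ on each element. Therefore
$$\operatorname{dist}_Y(\bar p-Kz,Y_h)\le Ch(1+\|z\|_Y).$$
If $\|z\|\le R$ and $h$ is small, Theorem 2.3 at $\bar{\mathbf t}$ and (4.2) give
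$$f_h(w)\ge f(\bar u)+\tfrac\gamma2\|\zeta\|^2-Ch^2.\tag{4.3}$$

Now let $w$ be the elementwise mean of $\bar u$. Then $\|v\|\le Ch$, and the orthogonality of $\tau$ gives $\|z\|_Y\le Ch$. By (2.5) and (4.2),
$$f_h(w)-f(\bar u)=\int\tau\cdot\nabla\bar p+\int\bar\mu v+O(h^2)=O(h^2).$$
Here we used $\tau\perp\nabla Y_h$, $\bar\mu\in H^1(\Omega)$, and the fact that $v$ has zero mean on each element.

Let $\hat u_h$ minimize $f_h$ over the compact set of discrete controls with $\|z\|\le R$. Comparison with this $w$ and (4.3) give $\|\zeta\|\le Ch$ and the estimate for the values. In particular, the constraint $\|z\|\le R$ is inactive, so $\hat u_h$ is a local solution. The bound for $\hat p_h$ follows from
$$\int\hat u_h\nabla(\hat p_h-\bar p)\cdot\nabla\varphi=\int(z\varphi-v\,\bar\eta\cdot\nabla\varphi)\qquad\forall\varphi\in Y_h.$$

The operators $I$ and $I_0$ map $L^1$ to $W^{1,\infty}$ with norm $O((h')^{-d-1})$. Hence (4.1) differs from $(I\bar s,I_0\bar y,I_0\bar p)$ by $O(h')$ in $W^{1,\infty}$. The latter triple tends to $\bar{\mathbf t}$ in $|\cdot|_\infty$, since $\bar s\in C^{0,\alpha}$ and $\bar y,\bar p\in C^{1,\alpha}$.

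Moreover, $I\bar s$ is bounded in $X$. For $d=2$ this is the $W^{1,q}$ stability of $I$. For $d\ge3$, use local $H^1$ stability on balls of radius at least $h'$, and $|\nabla I\bar s|\le C(h')^{\alpha-1}$ on smaller balls. Theorems 3.8(b) and 4.1 complete the proof. ∎

### 4.3. Examples

In both examples $\Omega$ is the unit ball and $\bar y=1-|x|^2$.

**Example 1.** Let $t>\kappa u_b/4$, and set
$$\bar s=4t|x|^2/\kappa,\qquad\bar u=P(\bar s),\qquad g=-\operatorname{div}(\bar u\nabla\bar y),\qquad y_d=\bar y-tg.$$
Then $\bar p=t\bar y$ and (1.3) holds. Both active sets and the inactive set have positive measure.

Take $\lambda=t$, $\psi_i=0$, $\sigma_i=0$, $\Theta=0$, $6\gamma=\min(\kappa/2,tu_a)$, and $\theta$ small. Then $Q_h$ is diagonal and $\mathsf L=\frac12I$, and we may take $N=0$, so that $R=\infty$. The proof of Corollary 3.9 applies with these data. It shows that (P) has a unique *global* solution for all data in an $L^\infty$ neighborhood of $(g,y_d)$, radial or not. By contrast, for a related radial problem with linear control cost, arbitrarily small perturbations destroy existence [5, Section 4].

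**Example 2.** This example shows that (T1) cannot be replaced by the usual conditions on $f'$ and $f''$. Let $\chi_1,\chi_2$ be smooth non-increasing functions on $[0,1]$. Assume that $\chi_1=1$ near $0$, $\chi_1=0$ on $[\frac13,1]$, $\chi_2=1$ on $[0,\frac23]$, and $\chi_2=0$ near $1$. Put
$$\varphi(x)=-\chi_1(|x|)\Big(1-\frac{x_1^2}{|x|^2}\Big)-\chi_2(|x|)\frac{x_1^2}{|x|^2}.$$
Then $\varphi\in C_c^\infty(\Omega)$ and $x\cdot\nabla\varphi\ge0$. For $t>0$ let $\bar u=u_a$, $g=2du_a$ and $y_d=\bar y+tu_a\Delta\varphi$. We get $\bar p=t\varphi$ and
$$f'(\bar u)=\kappa u_a+2t\,x\cdot\nabla\varphi\ge\kappa u_a>0.$$
On every finite partition of $\Omega$, all constraints are thus strongly active, and $\bar u$ satisfies the sufficient condition of [1].

However, there are points with $|x|=\frac12$ at which $\nabla\bar y$ and $\nabla\varphi$ are nonzero and orthogonal. For large $t$, inequality (3.8) with $w=u_b$ and $c_0=0$ fails there. By Lemma 3.6, $\bar u$ is not a local solution of (P) in $L^2(\Omega)$.
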